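\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Volterra sweeping processes as lubrication limits, and well-posedness\\ for one-dimensional granular flows with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the one-dimensional granular system with memory of Lefebvre-Lepot and Maury is equivalent to an integro-differential sweeping process of Volterra type, and we derive it from lubrication dynamics. For unit mass, finite second moment, Lipschitz external forces and interaction forces of bounded variation, the system has exactly one finite-energy weak solution. No entropy condition is needed. For convergent initial data with uniformly bounded supports and velocities, we determine all vanishing viscosity limits of the lubrication equations and of chains of lubricated rods. The limit exists for every force and initial velocity if and only if the initial voids satisfy a weak large deviation principle, and the rate function is then the initial adhesion potential. When the forces are also bounded and the initial density stays away from its maximal value, the Wasserstein error is at most of order $\sqrt{\eps\log(1/\eps)}$ in the viscosity $\eps$. This order is attained in the worst case.
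\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau} describes a point of a Hilbert space that is kept in a closed set by a reaction taken in the normal cone. Its integro-differential version of Volterra type adds a forcing that depends on the past of the trajectory. The first example, due to Brenier, Gangbo, Savar\'e and Westdickenberg \cite{BGSW}, is
\begin{equation}\label{SP}\tag{$\mathcal{SP}$}
\left\{
\begin{aligned}
\dot Y(t)&\in -N_{\K}(Y(t))+V_0+\int_0^t F(s,Y(s))\,ds\quad\textrm{a.e. } t\in[0,T],\\
Y(0)&=Y_0\in\K,
\end{aligned}
\right.
\end{equation}
where $\K$ is the cone of nondecreasing functions in $L^2(0,1)$ and $F$ is a force. The abstract theory of such inclusions was developed by Colombo and Kozaily \cite{CK}, by Bouach, Haddad and Thibault \cite{BHT}, and by Vilches \cite{Vilches}, whose well-posedness results are our starting point; see \cite{GTV,JNV} for later work. The mechanical meaning of the memory term is less well understood. In \cite{BGSW}, the inclusion is deduced from Newton's law when clusters of particles never split. For other forces it is proposed as a selection principle, which was related to scalar conservation laws in \cite{CG}.

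Here we identify a flow model that is equivalent to \eqref{SP}, and we determine exactly when \eqref{SP} is the limit of a viscous dynamics. Consider the balance laws on the real line
\begin{equation}\label{balance}
\partial_t\rho+\partial_x(\rho u)=0,\qquad \partial_t(\rho u)+\partial_x(\rho u^2)+\partial_x p=\rho f[\rho],
\end{equation}
where $\rho\in[0,1]$ is a solid fraction, $u$ a velocity and $f[\rho]$ a force. For grains separated by thin films of a fluid of viscosity $\eps$, the stress is given by the \emph{lubrication law}
\begin{equation}\label{lub}
(1-\rho)\,p=-\eps\,\partial_x u .
\end{equation}
Lefebvre-Lepot and Maury \cite{LM} derived this law for particles without inertia. As the formal limit of \eqref{balance}--\eqref{lub} when $\eps\to0$, they proposed the \emph{granular system with memory}, in which \eqref{lub} is replaced by
\begin{equation}\label{gran}
\partial_t\pi+u\,\partial_x\pi=p,\qquad \pi\ge0,\qquad (1-\rho)\,\pi=0 .
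\end{equation}
The adhesion potential $\pi$, usually written $-\gamma$, records the compression undergone by a congested block. The block can break only where this compression has been undone.

For one particle and a wall, the limit was proved by Maury \cite{Maury}; see \cite{Lefebvre} for the many-particle model. Perrin and Westdickenberg \cite{PW} studied the global existence of weak solutions of \eqref{balance}, \eqref{gran} by means of monotone rearrangements, and their paper is the closest to ours. Chaudhuri, Navoret, Perrin and Zatorska \cite{CNPZ} obtained the unforced system as a subsequential limit, for a different singular viscosity and suitably prepared data. Duality solutions and uniqueness questions are discussed in \cite{CMPZ}. Particle derivations are given in \cite{LMPZ} for a lubrication model with roughness and positive viscosity, and in \cite{Perrin} for sticky hard spheres. To our knowledge, both the uniqueness of weak solutions and the limit proposed in \cite{LM} have remained open.

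We work with probability densities of finite second moment, a Lipschitz external force, and an interaction kernel that is the sum of a Lipschitz function and a function of bounded variation. The main results are the following.
\begin{itemize}
\item The finite-energy weak solutions of \eqref{balance}, \eqref{gran} are exactly the solutions of \eqref{SP}, written in Eulerian variables. Hence they exist, are unique and depend continuously on the data, without any entropy or energy inequality (Theorem \ref{thm-gran}).
\item For convergent initial data with uniformly bounded supports and velocities, we find all the limits of the lubrication dynamics as $\eps\to0$ (Theorems \ref{thm-conv}, \ref{thm-nec} and \ref{thm-euler}). This includes chains of $N$ rods, with no relation between $N$ and $\eps$. If the limit initial density has no congested interval, the limit is the granular system with $\pi=0$ as initial datum. In general, the macroscopic density and velocity do not determine the limit. Convergence for all forces and velocities holds if and only if the initial voids satisfy a weak large deviation principle with speed $1/\eps$, and the rate function is the initial adhesion potential. It may be discontinuous or infinite, in which case the limit is an extension of \eqref{SP} introduced below.
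\item For bounded forces and velocities, and compactly supported initial densities bounded away from $1$, the error is $O(\sqrt{\eps\log(1/\eps)})$. This is optimal, including the logarithm, as an estimate uniform in such data (Theorem \ref{thm-rate} and Proposition \ref{prop-sharp}).
\end{itemize}
For bounded, compactly supported initial densities, the same arguments show that the solutions of \cite{BGSW} with Lipschitz and Poisson forces are the inviscid limits of the pressureless Navier--Stokes equations, also in the repulsive case (Corollary \ref{cor-ns}). Without forces, this limit was studied by Boudin \cite{Boudin}.

Several ingredients are classical. The time integration of the viscous stress is used in \cite{KS,Maury}, weak solutions in mass coordinates are treated in \cite{Wagner}, and the use of Mosco convergence for evolution problems goes back to Attouch \cite{Attouch}. The observation that links them is that the lubrication dynamics is a Volterra inclusion governed by the convex conjugate of a Laplace integral of the initial voids.

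Section \ref{sec-pre} collects preliminaries. The convex potentials are studied in Section \ref{sec-pot} and the corresponding inclusions are solved in Section \ref{sec-ex}. Section \ref{sec-lim} is devoted to the limit $\eps\to0$. In Section \ref{sec-euler} we return to the partial differential equations.

\section{Mathematical Preliminaries}\label{sec-pre}

Let $\Omega:=]0,1[$ and $\H:=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A prime denotes differentiation in the mass variable $m\in\Omega$, and a dot differentiation in $t\in[0,T]$. The space $\V:=H^1_0(\Omega)$, with norm $\|\Pi'\|$, is compactly embedded in $C(\overline\Omega)$.

Let $\K\subset\H$ be the closed convex cone of nondecreasing functions and $N_\K$ its normal cone. The derivative of $Y\in\K$ is a nonnegative Radon measure $DY$ on $\Omega$, and $\int\Pi\,dY$ stands for the integral of $\Pi$ against $DY$. Every $\Pi\in\V$ is $DY$-integrable, and
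\begin{equation}\label{ipp}
\int\Pi\,dY=-\langle\Pi',Y\rangle .
\end{equation}
Indeed, this is clear when $\Pi$ has compact support. If $\Pi\ge0$, apply it to $(\Pi-\delta)^+$ and let $\delta\downarrow0$. In general, write $\Pi=\Pi^+-\Pi^-$.

We recall four known results. The first can be found in \cite[Chapter III]{Brezis}.

\begin{proposition}\label{brezis}
Let $\Phi\colon\H\to[0,+\infty]$ be convex and lower semicontinuous, let $\Phi(Y_0)<+\infty$ and $W\in L^2(0,T;\H)$. There is a unique $Y\in H^1(0,T;\H)$ with $Y(0)=Y_0$ and $\dot Y\in-\partial\Phi(Y)+W$ a.e. It satisfies
\begin{equation}\label{energy}
\int_0^T\|\dot Y\|^2dt+\Phi(Y(T))=\Phi(Y_0)+\int_0^T\langle W,\dot Y\rangle\,dt .
\end{equation}
Two solutions $Y_1,Y_2$ with right-hand sides $W_1,W_2$ satisfy
\begin{equation}\label{contraction}
\|Y_1(t)-Y_2(t)\|\le\|Y_1(0)-Y_2(0)\|+\int_0^t\|W_1(s)-W_2(s)\|\,ds .
\end{equation}
\end{proposition}

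The next two are the fixed point principle for history-dependent operators (see \cite{SM}) and a particular case of the enhanced Gronwall inequality \cite[Theorem 3.2]{Vilches}.

\begin{proposition}\label{history}
Let $\mathcal F$ map $C([0,T];\H)$ into itself. Suppose that, for some constant $c$, one has $\|\mathcal F(Z_1)(t)-\mathcal F(Z_2)(t)\|\le c\int_0^t\|Z_1-Z_2\|\,ds$ for all $Z_1,Z_2$ and $t$. Then $\mathcal F$ has a unique fixed point.
\end{proposition}

\begin{lemma}\label{gronwall}
Let $E\ge0$ be absolutely continuous, $r\geq 0$ integrable and $L\ge0$. If
$$
\dot E(t)\le r(t)+E(t)+2L\sqrt{E(t)}\int_0^t\sqrt{E(s)}\,ds\quad\textrm{a.e. } t\in[0,T],
$$
then $E(t)\le e^{t+Lt^2}\big(E(0)+\int_0^t r\,ds\big)$ for all $t\in[0,T]$.
\end{lemma}

The last one is due to Natile and Savar\'e \cite[Theorem 2.6 and Section 3]{NS}. We use it only in Proposition \ref{prop-sharp}.

\begin{proposition}\label{natile}
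If $F=0$, $V_0\in\H$ and $Y_0\in\K$ is strictly increasing, then the solution $Y(t)$ of \eqref{SP} is the derivative of the convex envelope on $[0,1]$ of $m\mapsto\int_0^m(Y_0+tV_0)$.
\end{proposition}

\section{Lubrication and adhesion potentials}\label{sec-pot}

Let $\eps>0$, let $\mu$ be a finite nonnegative measure on $\Omega$, and let $J\colon\Omega\to[0,+\infty]$ be lower semicontinuous. We consider two kinds of convex lower semicontinuous functions on $\V$:
$$
\Psi_{\eps,\mu}(\Pi):=\eps\int_\Omega\big(e^{-\Pi/\eps}-1\big)\,d\mu,\qquad
\Psi_J(\Pi):=\begin{cases}0&\textrm{if }\Pi\ge-J\textrm{ on }\Omega,\\ +\infty&\textrm{otherwise.}\end{cases}
$$
To each such $\Psi$ we associate the convex lower semicontinuous function
\begin{equation}\label{defPhi}
\Phi(Y):=\sup_{\Pi\in\V}\big\{\langle\Pi',Y\rangle-\Psi(\Pi)\big\},\qquad Y\in\H,
\end{equation}
denoted by $\Phi_{\eps,\mu}$ or $\Phi_J$. Since $\Psi(0)=0$, we have $\Phi\ge0$.

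\begin{lemma}\label{subdiff}
In both cases $\Phi=+\infty$ outside $\K$, and $\partial\Phi(Y)$ consists of the derivatives $\Pi'$ of the maximizers in \eqref{defPhi}. Moreover, for $Y\in\K$ and $\Pi\in\V$, the following assertions hold.
\begin{itemize}
\item[(a)] $\Pi'\in\partial\Phi_{\eps,\mu}(Y)$ if and only if $DY=e^{-\Pi/\eps}\mu$.
\item[(b)] $\Phi_J(Y)=\int J\,dY$, and $\Pi'\in\partial\Phi_J(Y)$ if and only if $\Pi+J\ge0$ and $\int(\Pi+J)\,dY=0$. In particular, $\partial\Phi_0=N_\K$.
\item[(c)] If $\Pi_i'\in\partial\Phi(Y_i)$ for $i=1,2$, and $\beta\in C^1(\R)$ is nondecreasing and Lipschitz, then
$$\langle\Pi_1'-\Pi_2',\beta(Y_1-Y_2)\rangle\ge0 .$$
\end{itemize}
\end{lemma}

\begin{proof}
If $Y\notin\K$, there is a test function $\Pi\ge0$ with $\langle\Pi',Y\rangle>0$. Since $\Psi\le0$ on its positive multiples, $\Phi(Y)=+\infty$. Next, $\Pi\mapsto\Pi'$ is an isometry of $\V$ onto the closed subspace of functions with zero mean. Thus $\Phi$ is the conjugate of the function $\Pi'\mapsto\Psi(\Pi)$, extended by $+\infty$ outside this subspace, and the description of $\partial\Phi$ is the equality case of Fenchel's inequality.

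The function $\Psi_{\eps,\mu}$ is differentiable, and (a) is the Euler--Lagrange equation of the concave problem \eqref{defPhi}. By \eqref{ipp}, $\Phi_J(Y)$ is the supremum of $\int\zeta\,dY$ over $\zeta\in\V$ with $\zeta\le J$. This equals $\int J\,dY$, because $J$ is an increasing limit of nonnegative Lipschitz functions with compact support. Assertion (b) follows.

To prove (c), note that $(\Pi_1-\Pi_2)(DY_1-DY_2)$ is a nonpositive measure, by (a) or (b). The chain rule for functions of bounded variation \cite[Theorem 3.96]{AFP} gives $D[\beta(Y_1-Y_2)]=q\,DY_1-q\,DY_2$ for a bounded Borel function $q\ge0$. The primitives of $q\,DY_i$ belong to $\K$. Hence, by \eqref{ipp}, the product in (c) equals $-\int q\,(\Pi_1-\Pi_2)\,(dY_1-dY_2)\ge0$.
\end{proof}

For $J=0$, assertion (b) is the description of $N_\K$ given in \cite{NS}. We now let $\eps$ and $\mu$ vary under the following assumption.
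\begin{itemize}
\item[$(\H^0)$] The numbers $\eps_n>0$ converge to $\eps\ge0$, the functions $Y_0^n\in\K$ converge to $Y_0$ in $\H$, and the measures $\mu_n:=DY_0^n$ have uniformly bounded total mass.
\end{itemize}
Then $DY_0$ is finite, and $\int\phi\,d\mu_n\to\int\phi\,dY_0$ for every $\phi\in C(\overline\Omega)$ vanishing at $0$ and $1$. For an open interval $O\subset\Omega$, set
$$
a_n(O):=-\eps_n\log\mu_n(O)\in\;]-\infty,+\infty].
$$

\begin{definition}[Rate]\label{def-rate}
Assume $(\H^0)$ with $\eps=0$. We say that $(\mu_n)$ \emph{has rate} $J$ if, for all $m\in\Omega$,
$$
J(m)=\sup_{O\ni m}\liminf_{n\to\infty}a_n(O)=\sup_{O\ni m}\limsup_{n\to\infty}a_n(O).
$$
\end{definition}

This is the local form of the weak large deviation principle on $\Omega$ with speed $1/\eps_n$ (see \cite[Section 4.1]{DZ}). A rate is inherited by subsequences. The following facts are elementary, and we prove them for completeness.

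\begin{lemma}\label{rates}
Assume $(\H^0)$ with $\eps=0$.
\begin{itemize}
\item[(a)] Every subsequence of $(\mu_n)$ has a further subsequence that has a rate. If all the rates obtained in this way equal $J$, then $(\mu_n)$ has rate $J$.
\item[(b)] A rate is nonnegative, lower semicontinuous and vanishes on $\supp DY_0$.
\item[(c)] Given $Y_0$ and $(\eps_n)$, every function $J$ as in (b) is the rate of some sequence satisfying $(\H^0)$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with (b). Lower semicontinuity is immediate from the definition, and $\liminf a_n(O)\ge0$ because the masses are bounded. If $O$ meets $\supp DY_0$, then $\liminf\mu_n(O)\ge DY_0(O)>0$, so $a_n(O)\to0$.

For (a), extract a subsequence along which $a_n(O)$ converges in $[0,+\infty]$ for all intervals with rational endpoints. Since $a_n(O)$ increases when $O$ shrinks, this subsequence has a rate. Suppose that all subsequential rates equal $J$, and let $m\in O$. A subsequence that realizes $\limsup a_n(O)$ and has a rate shows that $\limsup a_n(O)\le J(m)$. Conversely, let $\lambda<J(m)$, and choose $O\ni m$ with $\overline O\subset\Omega$ and $J>\lambda$ on $\overline O$. Take a subsequence that realizes $\liminf a_n(O)$ and has a rate. Along it, $\overline O$ is covered by finitely many intervals of $\mu_n$-measure at most $e^{-\lambda/\eps_n}$ for large $n$. Therefore $\liminf a_n(O)\ge\lambda$.

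For (c), let $(m_k,j_k)_{k\ge1}$ be dense in the epigraph of $J$, and set
$$
\nu_n:=\eps_n\sum_k2^{-k}e^{-j_k/\eps_n}\delta_{m_k},\qquad Y_0^n(m):=Y_0(m)+\nu_n(]0,m]),
$$
with $\nu_n=0$ if $J\equiv+\infty$. Then $(\H^0)$ holds. If $O$ meets $\supp DY_0$, then $a_n(O)\to0=\inf_OJ$. Otherwise
$$
\eps_n2^{-k}e^{-j_k/\eps_n}\le\mu_n(O)\le\eps_ne^{-\inf_OJ/\eps_n},
$$
where the first inequality holds whenever $m_k\in O$. So again $a_n(O)\to\inf_OJ$, and the rate is $J$ by lower semicontinuity.
\end{proof}

The next result combines Laplace's method with the compact embedding of $\V$. It is a form of Mosco convergence.

\begin{proposition}\label{mosco}
Assume $(\H^0)$ and set $\Psi_n:=\Psi_{\eps_n,\mu_n}$. If $\eps>0$, let $\Psi:=\Psi_{\eps,DY_0}$. If $\eps=0$, suppose that $(\mu_n)$ has rate $J$ and let $\Psi:=\Psi_J$. Then the following assertions hold.
\begin{itemize}
\item[(a)] If $\Pi_n\rightharpoonup\Pi$ in $\V$, then $\Psi(\Pi)\le\liminf\Psi_n(\Pi_n)$.
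\item[(b)] If $\Psi(\Pi)<+\infty$, there are functions $\Pi_\delta$, converging to $\Pi$ in $\V$ as $\delta\downarrow0$, such that $\limsup_n\Psi_n(\Pi_\delta)\le\Psi(\Pi)$ for every $\delta>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Weak convergence in $\V$ implies uniform convergence. If $\eps>0$, this gives $\Psi_n(\Pi_n)\to\Psi(\Pi)$, since $e^{-\Pi/\eps}-1$ vanishes at $0$ and $1$. Both assertions follow. Assume from now on that $\eps=0$.

(a) We have $\Psi_n\ge-\eps_n\mu_n(\Omega)\to0$, which settles the case $\Pi\ge-J$. Otherwise $-\Pi(m)>J(m)+3\delta$ for some $m$ and $\delta>0$. On a small interval $O\ni m$ and for large $n$, we have $-\Pi_n\ge J(m)+2\delta$ and $\mu_n(O)\ge e^{-(J(m)+\delta)/\eps_n}$. Hence
$$\Psi_n(\Pi_n)\ge\eps_ne^{\delta/\eps_n}-\eps_n\mu_n(\Omega)\to+\infty .$$

(b) Let $\Pi\ge-J$ and $\Pi_\delta:=\Pi+\min\{\Pi^-,\delta\}$, so that $\Pi_\delta\to\Pi$ in $\V$. The set $S:=\{\Pi\le-\delta\}$ is compact in $\Omega$. Outside $S$ we have $\Pi_\delta\ge0$, and this region gives a nonpositive contribution to $\Psi_n(\Pi_\delta)$. Every $m\in S$ lies in an interval $O$ on which $\Pi\ge\Pi(m)-\delta/3$ and such that $\mu_n(O)\le e^{(\Pi(m)+\delta/3)/\eps_n}$ for large $n$. Since $\Pi_\delta=\Pi+\delta$ on $S$,
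$$
\int_{O\cap S}e^{-\Pi_\delta/\eps_n}d\mu_n\le e^{-\delta/(3\eps_n)} .
$$
Finitely many such intervals cover $S$, so $\limsup_n\Psi_n(\Pi_\delta)\le0$.
\end{proof}

\section{Lubricated and adhesive processes of Volterra type}\label{sec-ex}

\paragraph{Assumptions on the data:} Throughout Sections \ref{sec-ex} and \ref{sec-lim}, the force satisfies the following condition.
\begin{itemize}
\item[$(\H^F)$] The map $F\colon[0,T]\times\K\to\H$ is measurable in $t$, and there is $L\geq 0$ such that $\|F(t,0)\|\le L$ and $\|F(t,Y)-F(t,Z)\|\le L\|Y-Z\|$ for all $t\in[0,T]$ and $Y,Z\in\K$.
\end{itemize}
Given $Y_0\in\K$ and $V_0\in\H$, we look for $Y\in H^1(0,T;\H)$ with values in $\K$ and for $\Pi\in L^2(0,T;\V)$ such that
\begin{equation}\label{motion}
\dot Y(t)=W(t)-\Pi'(t)\ \textrm{ a.e.},\qquad W(t):=V_0+\int_0^tF(s,Y(s))\,ds,\qquad Y(0)=Y_0 .
\end{equation}
If $DY_0$ is finite and $\eps>0$, the \emph{lubricated process} consists of \eqref{motion} and
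\begin{equation}\label{L}\tag{$\mathcal L_\eps$}
DY(t)=e^{-\Pi(t)/\eps}DY_0\quad\textrm{a.e. }t\in[0,T].
\end{equation}
If $J\colon\Omega\to[0,+\infty]$ is lower semicontinuous and vanishes on $\supp DY_0$, the \emph{process with initial adhesion} $J$ consists of \eqref{motion} and
\begin{equation}\label{SJ}\tag{$\mathcal{SP}_J$}
\Pi(t)+J\ge0,\qquad\int(\Pi(t)+J)\,dY(t)=0\quad\textrm{a.e. }t\in[0,T].
\end{equation}
In Section \ref{sec-euler}, the measure $DY$ will be the empty space between the grains and $\Pi$ the time integral of the stress. By Lemma \ref{subdiff}(b), the process with $J=0$ is \eqref{SP}. More generally, if $J\in\V$, then \eqref{SJ} is \eqref{SP} with $V_0$ replaced by $V_0+J'$.

\begin{theorem}\label{thm-ex}
Assume $(\H^F)$. Each of the processes \eqref{L} and \eqref{SJ} has a unique solution. There is a constant $C$, depending only on $L$ and $T$, such that
\begin{equation}\label{bound2}
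\|Y(t)\|+\|\dot Y(t)\|+\|\Pi'(t)\|\le C\,(1+\|Y_0\|+\|V_0\|)\quad\textrm{a.e. }t\in[0,T].
\end{equation}
If, in addition, $\|V_0\|_\infty\le R$ and $\|F(t,Z)\|_\infty\le R$ for all $t$ and $Z$, then
\begin{equation}\label{boundinf}
\|\dot Y(t)\|_\infty\le R(1+T),\qquad\|\Pi'(t)\|_\infty\le2R(1+T)\quad\textrm{a.e. }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi=\Phi_{\eps,DY_0}$ or $\Phi=\Phi_J$. By Lemma \ref{subdiff}, the problem reads $\dot Y\in-\partial\Phi(Y)+W$. Moreover, $\Pi=0$ is a maximizer in \eqref{defPhi} at $Y_0$, so that
\begin{equation}\label{rest}
0\in\partial\Phi(Y_0),\qquad\Phi(Y_0)=0 .
\end{equation}
We use the fixed point scheme of \cite{Vilches}. For $Z\in C([0,T];\H)$, let $\mathcal F(Z)$ be the solution given by Proposition \ref{brezis} for the right-hand side $V_0+\int_0^tF(s,\operatorname{proj}_\K Z(s))\,ds$. It takes values in $\K$. By \eqref{contraction}, Proposition \ref{history} applies with $c=LT$. This proves existence and uniqueness.

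By \eqref{rest}, the constant $Y_0$ is a solution with zero right-hand side. Comparing $Y$ with it and with $Y(\cdot+h)$ in \eqref{contraction}, we get
\begin{equation}\label{shift}
\|Y(t)-Y_0\|\le\int_0^t\|W\|\,ds,\qquad
\|Y(t+h)-Y(t)\|\le\int_0^h\|W\|\,ds+\int_0^t\|W(s+h)-W(s)\|\,ds .
\end{equation}
The first inequality and the classical Gronwall lemma bound $Y$, and hence $W$. The second gives $\|\dot Y(t)\|\le\|V_0\|+\int_0^t\|F(s,Y(s))\|\,ds$. This proves \eqref{bound2}.

Inequality \eqref{contraction} also holds for the norm $\|\cdot\|_\infty$. To see this, call $\lambda(t)$ its right-hand side in that norm, which we may assume finite. Take $\beta$ as in Lemma \ref{subdiff}(c), zero on $]-\infty,0]$ and positive elsewhere, and set $B(z):=\int_0^z\beta$. Then
$$
\frac{d}{dt}\int_\Omega B(Y_1-Y_2-\lambda)\,dm\le\big\langle W_1-W_2-\dot\lambda,\ \beta(Y_1-Y_2-\lambda)\big\rangle\le0 .
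$$
Thus $Y_1-Y_2\le\lambda$, and we may exchange the indices. Consequently, \eqref{shift} holds for $\|\cdot\|_\infty$, which yields \eqref{boundinf}.
\end{proof}

\section{The vanishing viscosity limit}\label{sec-lim}

Let $(Y,\Pi)$ and $(\tilde Y,\tilde\Pi)$ satisfy \eqref{motion} with the same force and with velocities $V_0$ and $\tilde V_0$. Then $E:=\|\tilde Y-Y\|^2$ satisfies, for a.e. $t$,
\begin{equation}\label{basic}
\dot E\le2\langle\Pi'-\tilde\Pi',\tilde Y-Y\rangle+2\langle\tilde V_0-V_0,\tilde Y-Y\rangle+2L\sqrt{E}\int_0^t\sqrt{E}\,ds .
\end{equation}
In the main result of this section, the initial velocities need only converge weakly. They may therefore oscillate at the scale of the grains.

\begin{theorem}\label{thm-conv}
Assume $(\H^F)$ and $(\H^0)$. Let $V_0^n\rightharpoonup V_0$ in $\H$, with $|V_0^n|^2$ uniformly integrable, and let $Y_n$ solve $(\mathcal L_{\eps_n})$ with data $(Y_0^n,V_0^n)$.
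\begin{itemize}
\item[(a)] If $\eps>0$, then $Y_n$ converges strongly in $H^1(0,T;\H)$ to the solution of \eqref{L} with data $(Y_0,V_0)$.
\item[(b)] If $\eps=0$ and $(\mu_n)$ has rate $J$, then $Y_n$ converges strongly in $H^1(0,T;\H)$ to the solution of \eqref{SJ} with data $(Y_0,V_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
The limit process is well defined, by Lemma \ref{rates}(b) in the second case. Let $(Y,\Pi)$ be its solution, let $\Psi_n,\Psi$ be as in Proposition \ref{mosco}, and let $\Phi_n,\Phi$ be given by \eqref{defPhi}. By \eqref{bound2}, the functions
$$
r_n(t):=\langle\Pi'(t)-\Pi_n'(t),Y_n(t)-Y(t)\rangle,\qquad s_n(t):=\langle V_0^n-V_0,Y_n(t)-Y(t)\rangle
$$
are uniformly bounded.

\noindent\textbf{Claim 1:} For a.e. $t$, $\limsup_nr_n(t)\le0$.

\noindent\emph{Proof of Claim 1:} Fix a time at which all the equations and bounds hold, and omit it from the notation. Pass to a subsequence that realizes the upper limit and along which $\Pi_n\rightharpoonup\bar\Pi$ in $\V$. Since $\Pi_n$ is a maximizer in the definition of $\Phi_n(Y_n)$, we have $\Psi_n(\Pi_n)\le\langle\Pi_n',Y_n\rangle\le C$. So $\Psi(\bar\Pi)<+\infty$, by Proposition \ref{mosco}(a). With $\Pi_\delta$ from Proposition \ref{mosco}(b), maximality also gives
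$$
\langle\Pi'-\Pi_n',Y_n\rangle\le\Psi_n(\Pi_\delta)-\Psi_n(\Pi_n)+C\|\Pi'-\Pi_\delta'\| .
$$
Letting $n\to\infty$ and then $\delta\downarrow0$, we find $\limsup_n\langle\Pi'-\Pi_n',Y_n\rangle\le\Psi(\Pi)-\Psi(\bar\Pi)$. On the other hand, $\Pi$ is a maximizer in the definition of $\Phi(Y)$, so
$$
\lim_n\langle\Pi_n'-\Pi',Y\rangle=\langle\bar\Pi'-\Pi',Y\rangle\le\Psi(\bar\Pi)-\Psi(\Pi).
$$
Adding the two inequalities proves Claim 1.

\noindent\textbf{Claim 2:} $Y_n\to Y$ in $C([0,T];\H)$.

\noindent\emph{Proof of Claim 2:} For fixed $t$, the functions $Y_n(t)$ are monotone and bounded in $\H$. By Helly's theorem they are relatively compact in $L^2(\delta,1-\delta)$ for each $\delta>0$. The contribution of $]\delta,1-\delta[$ to $s_n(t)$ therefore tends to zero. By uniform integrability, the remaining contribution tends to zero with $\delta$, uniformly in $n$. Hence $s_n(t)\to0$. Claim 1 and dominated convergence give $\int_0^T(r_n+s_n)^+dt\to0$, and we conclude by \eqref{basic} and Lemma \ref{gronwall}.

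\noindent\textbf{Claim 3:} $\dot Y_n\to\dot Y$ in $L^2(0,T;\H)$.

\noindent\emph{Proof of Claim 3:} Weak convergence follows from Claim 2 and \eqref{bound2}. Since $W_n-V_0^n\to W-V_0$ in $C([0,T];\H)$,
$$
\int_0^T\langle W_n,\dot Y_n\rangle\,dt=\langle V_0^n,Y_n(T)-Y_0^n\rangle+\int_0^T\langle W_n-V_0^n,\dot Y_n\rangle\,dt\longrightarrow\int_0^T\langle W,\dot Y\rangle\,dt .
$$
If $\Psi(\Theta)<+\infty$, Proposition \ref{mosco}(b) yields $\liminf_n\Phi_n(Y_n(T))\ge\langle\Theta_\delta',Y(T)\rangle-\Psi(\Theta)$. Letting $\delta\downarrow0$ and maximizing over $\Theta$, we get $\liminf_n\Phi_n(Y_n(T))\ge\Phi(Y(T))$. Now \eqref{energy} and \eqref{rest} show that $\limsup_n\int_0^T\|\dot Y_n\|^2dt\le\int_0^T\|\dot Y\|^2dt$, which proves Claim 3.
\end{proof}

The large deviation condition is also necessary.

\begin{theorem}\label{thm-nec}
Assume $(\H^0)$ with $\eps=0$. The following assertions are equivalent.
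\begin{itemize}
\item[(a)] The sequence $(\mu_n)$ has a rate.
\item[(b)] The solutions $Y_n$ converge in $H^1(0,T;\H)$ for all $F$ and $(V_0^n)$ as in Theorem \ref{thm-conv}.
\item[(c)] The solutions $Y_n$ converge in $C([0,T];\H)$ whenever $F=0$ and $V_0^n=V_0\in L^\infty(\Omega)$.
\end{itemize}
Different rates give different limit processes. In particular, $Y_n$ converges to the solution of \eqref{SP} for all such $F$ and $(V_0^n)$ if and only if
$$
\eps_n\log\mu_n(O)\to0\quad\textrm{for every nonempty open interval }O\subset\Omega .
$$
\end{theorem}

\begin{proof}
We first show that the process \eqref{SJ} determines $J$. Let $F=0$ and $V_0=-\zeta'$, where $\zeta\ge0$ is Lipschitz with compact support in $\Omega$. By \eqref{motion}, the solution is constant if and only if $\Pi=-\zeta$ satisfies \eqref{SJ} with $Y=Y_0$. Since $J$ vanishes on $\supp DY_0$, this happens if and only if $\zeta\le J$. The supremum of these functions $\zeta$ is $J$.

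Theorem \ref{thm-conv} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). By Theorem \ref{thm-conv}, any two subsequential rates give the same solutions for $F=0$ and bounded $V_0$. Hence they coincide, and (a) follows from Lemma \ref{rates}(a). Finally, the displayed condition says exactly that $(\mu_n)$ has rate $0$.
\end{proof}

By Lemma \ref{rates}, the possible limits are thus precisely the processes \eqref{SJ}. For instance, if $J\in C(\overline\Omega)$ is nonnegative, the measures $\mu_n=\eps_ne^{-J/\eps_n}dm$ have rate $J$ and tend to zero. The limit configuration is a single congested block for every $J$, but its later motion depends on $J$. If instead $Y_0^n=Y_0$, then $J=+\infty$ outside $\supp DY_0$, and the initial blocks never break.

\subsection{The optimal order of convergence}

\begin{theorem}\label{thm-rate}
Assume $(\H^F)$, and let $R\ge1$ be such that $\|F(t,Z)\|_\infty\le R$ for all $t$ and $Z$. Let $Y$ solve \eqref{SP} with data $(Y_0,V_0)$ and let $\tilde Y$ solve \eqref{L} with data $(\tilde Y_0,\tilde V_0)$, where
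$$\max\big\{\|V_0\|_\infty,\ \|\tilde V_0\|_\infty,\ DY_0(\Omega),\ D\tilde Y_0(\Omega)\big\}\le R .$$
Let $h,\eta\in\;]0,1/2]$ be such that $D\tilde Y_0(O)\ge\eta$ for every open interval $O\subset\Omega$ of length $h$. Then
$$
\sup_{t\in[0,T]}\|\tilde Y(t)-Y(t)\|^2\le C\Big(\|\tilde Y_0-Y_0\|^2+\|\tilde V_0-V_0\|^2+h+\eps\log\frac1\eta\Big),
$$
where $C$ depends only on $L$, $R$ and $T$. In particular, if the data coincide, $DY_0\ge R^{-1}dm$ and $\eps\le1/2$, then
\begin{equation}\label{rate}
\sup_{t\in[0,T]}\|\tilde Y(t)-Y(t)\|\le C\sqrt{\eps\log(1/\eps)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{boundinf}, there is $C_1\ge1$, depending only on $R$ and $T$, that bounds $DY(t)(\Omega)$, $D\tilde Y(t)(\Omega)$ and $\|\tilde\Pi'(t)\|_\infty$. Given $m\in\Omega$, choose an interval $O\ni m$ of length $h$ in $\Omega$. Then
$$
C_1\ge\int_Oe^{-\tilde\Pi/\eps}\,d\tilde Y_0\ge\eta\,e^{-(\tilde\Pi(m)+C_1h)/\eps},
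$$
so $-\tilde\Pi\le C_1h+\eps\log(C_1/\eta)$ on $\Omega$. Using \eqref{ipp}, $\Pi\ge0$, $\int\Pi\,dY=0$ and $ze^{-z}\le1$, we obtain
$$
\langle\Pi'-\tilde\Pi',\tilde Y-Y\rangle\le\int\tilde\Pi\,e^{-\tilde\Pi/\eps}\,d\tilde Y_0-\int\tilde\Pi\,dY\le\eps R+C_1\big(C_1h+\eps\log(C_1/\eta)\big).
$$
Insert this in \eqref{basic}, bound the second term there by $\|\tilde V_0-V_0\|^2+E$, and apply Lemma \ref{gronwall}. For \eqref{rate}, take $h=\eps$ and $\eta=\eps/R$.
\end{proof}

The logarithm cannot be removed from \eqref{rate}. In the following example, the sweeping process opens many small cracks that the viscous process does not open.

\begin{proposition}\label{prop-sharp}
Let $T=1$, $F=0$ and $Y_0(m)=m$. For every sufficiently small $\eps$ there is $V_0$ with $\|V_0\|_\infty\le2$ such that the solutions $Y$ of \eqref{SP} and $\tilde Y$ of \eqref{L} with data $(Y_0,V_0)$ satisfy
$$
\|\tilde Y(1)-Y(1)\|\ge\tfrac18\sqrt{\eps\log(1/\eps)}-2\sqrt\eps .
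$$
\end{proposition}

\begin{proof}
Set $\delta:=\frac14\eps\log(1/\eps)$, $N:=\lceil\delta^{-1/2}\rceil$, $m_k:=k/N$, and
$$
\zeta(m):=\sum_{k=1}^{N-1}(\delta-|m-m_k|)^+,\qquad V_0(m):=m-\zeta'(m).
$$
For small $\eps$, the terms of the sum have disjoint supports in $\Omega$, we have $8\le N\le2\delta^{-1/2}$, and
$$
\int_\Omega e^{\zeta/\eps}dm\le1+2N\eps\,e^{\delta/\eps}=1+2N\eps^{3/4}\le2 .
$$
Let $Z(t,m):=\tilde Y(t,m)-(1+t)m$ and $z:=(\zeta+\tilde\Pi)/\eps$. Then $Z(0)=0$ and $\dot Z=-\eps z'$. By \eqref{ipp} and \eqref{L},
$$
\frac12\frac d{dt}\|Z\|^2=\eps\int_\Omega z\,\big(e^{\zeta/\eps}e^{-z}-1-t\big)\,dm .
$$
Where $z\ge0$, the integrand is at most $e^{\zeta/\eps}$. Where $z<0$, it is at most $|z|(2-e^{|z|})\le1\le e^{\zeta/\eps}$. Hence $\|\tilde Y(1)-2m\|\le2\sqrt\eps$.

By Proposition \ref{natile}, $Y(1)$ is the derivative of the convex envelope of $m^2-\zeta(m)$. Let $Q$ be the convex piecewise affine function that interpolates $m^2-\delta$ at $m_0,\dots,m_N$. On $[m_k,m_{k+1}]$,
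$$
Q(m)-(m^2-\delta)=(m-m_k)(m_{k+1}-m)\le\min\{\delta,\ m-m_k,\ m_{k+1}-m\}\le\delta-\zeta(m).
$$
Thus $Q\le m^2-\zeta$, with equality at $m_1,\dots,m_{N-1}$. The envelope therefore equals $Q$ on $[m_1,m_{N-1}]$, and $Y(1)$ is constant on $N-2$ intervals of length $1/N$. It follows that
$$
\|Y(1)-2m\|^2\ge\frac{N-2}{3N^3}\ge\frac1{4N^2}\ge\frac\delta{16},
$$
and the triangle inequality ends the proof.
\end{proof}

\section{Granular flows with memory}\label{sec-euler}

We now pass to Eulerian variables. To cover the model of \cite{BGSW} as well, we fix $\ell\in\{0,1\}$ and impose $\ell\rho\le1$. Granular flows correspond to $\ell=1$.

Let $\mathcal P_2$ be the set of probability measures on $\R$ with finite second moment. For a density $\rho\in\mathcal P_2$, set
$$
M(x):=\int_{-\infty}^x\rho,\qquad X(m):=\inf\{x: M(x)>m\},\qquad Y(m):=X(m)-\ell m .
$$
Then $M\circ X$ is the identity, $X$ pushes $dm$ to $\rho$, and the quadratic Wasserstein distance is $d_2(\rho_1,\rho_2)=\|Y_1-Y_2\|$. We have $Y\in\K$ if and only if $\ell\rho\le1$. Functions on $\Omega$ are extended by zero at $0$ and $1$ before they are composed with $M$. On $\Omega$, the images of $dx$ and $\rho\,dx$ under $M$ are $DX$ and $dm$. Hence, for Borel functions $\phi\ge0$ on $\Omega$,
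\begin{equation}\label{void}
\int\phi\,dY=\int_\R\phi(M)\,(1-\ell\rho)\,dx .
\end{equation}

\paragraph{Assumptions on the force:} We take $f[\rho](t,x):=b(t,x)+(k*\rho)(x)$, where
\begin{itemize}
\item[$(\H^f)$] $b$ is measurable, Lipschitz in $x$ uniformly in $t$, and $b(\cdot,0)$ is bounded. Moreover, $k=k_1+k_2$ with $k_1$ Lipschitz. If $\ell=1$, then $k_2$ has finite total variation on $\R$. If $\ell=0$, then $k_2=\kappa\operatorname{sgn}$ with $\kappa\in\R$.
\end{itemize}
We define $F(t,Y):=f[\rho](t,X)$. When $\ell=0$, the contribution of $k_2$ is defined as $\kappa(2m-1)$, as in \cite{BGSW}. This is its value whenever $\rho$ has a density.

\begin{lemma}\label{force}
Assumption $(\H^f)$ implies $(\H^F)$.
\end{lemma}

\begin{proof}
Only the Lipschitz bound for $k_2$ with $\ell=1$ needs a proof. Suppose first that $k_2$ is smooth. Set $Z:=Y_1-Y_2$ and $X_s:=X_2+sZ$. The difference of the forces at $m$ is
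$$
\int_0^1\!\!\int_\Omega k_2'\big(X_s(m)-X_s(\bar m)\big)\big(Z(m)-Z(\bar m)\big)\,d\bar m\,ds .
$$
Since $\K$ is convex, the image of $dm$ under $X_s$ has density at most $1$. So the integrals of $|k_2'(X_s(m)-X_s(\bar m))|$ in $m$ and in $\bar m$ are both at most $\|k_2'\|_{L^1}$. Schur's test bounds the norm of the difference by $2\|k_2'\|_{L^1}\|Z\|$. The general case follows by mollifying $k_2$.
\end{proof}

We call \emph{flow} a pair $(\rho,u)$ such that $\rho\in C([0,T];\mathcal P_2)$ has uniformly bounded densities, $\ell\rho\le1$, $u\in L^2(\rho\,dx\,dt)$, and $\partial_t\rho+\partial_x(\rho u)=0$ in the sense of distributions. Equations with an initial value are tested against $C_c^\infty([0,T[\times\R)$. Velocities that agree $\rho$-a.e. are identified in uniqueness statements.

\begin{lemma}\label{mass}
Let $(\rho,u)$ be a flow.
\begin{itemize}
\item[(a)] We have $Y\in H^1(0,T;\H)$ and $\dot Y=u\circ X$.
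\item[(b)] Let $w,g\in L^2(\rho\,dx\,dt)$ and $w_0\in L^2(\rho_0)$. Then $\partial_t(\rho w)+\partial_x(\rho uw)=\rho g$ with initial value $\rho_0w_0$ if and only if
$$
w(t,X(t))=w_0(X_0)+\int_0^tg(s,X(s))\,ds\quad\textrm{in }\H,\textrm{ for a.e. }t .
$$
\end{itemize}
Conversely, every $\K$-valued $Y\in H^1(0,T;\H)$ whose associated measures have uniformly bounded densities defines a flow, with $u=\dot Y\circ M$.
\end{lemma}

\begin{proof}
The function $M$ is continuous, with $\partial_xM=\rho\in L^\infty$ and $\partial_tM=-\rho u\in L^1\cap L^2$. In particular,
\begin{equation}\label{transport}
\partial_tM+u\,\partial_xM=0\quad\textrm{a.e.}
\end{equation}
Let $\phi\in C_c^\infty(\Omega)$ and $G(m):=\int_m^1\phi$. By Fubini's theorem and the chain rule,
$$
\langle X(t)-X_0,\phi\rangle=\int_\R\big[G(M(t,x))-G(M(0,x))\big]dx=\int_0^t\!\!\int_\R\phi(M)\rho u\,dx\,ds=\int_0^t\langle u\circ X,\phi\rangle\,ds,
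$$
where $G$ keeps its own values at $0$ and $1$. This proves (a).

Suppose that the equation in (b) holds, and let $\varphi:=\chi(t)\phi(M)$ with $\chi\in C_c^\infty([0,T[)$. This function is continuous and has compact support, since the second moments are bounded. Moreover, $\partial_t\varphi\in L^2$ and $\partial_x\varphi\in L^\infty$. Extend $\varphi$ by $\varphi(0,\cdot)$ for $t<0$ and mollify. The mollifications converge uniformly, their time derivatives converge in $L^2$, and their space derivatives converge boundedly a.e. As $\rho w\in L^2$ and $\rho uw\in L^1$, the function $\varphi$ is an admissible test function. In view of \eqref{transport}, we get
$$
\int_0^T\big(\dot\chi\,\langle w\circ X,\phi\rangle+\chi\,\langle g\circ X,\phi\rangle\big)\,dt+\chi(0)\langle w_0\circ X_0,\phi\rangle=0,
$$
which is the stated formula. For the opposite implication, differentiate $t\mapsto\langle w(t,X(t)),\varphi(t,X(t))\rangle$ for a smooth $\varphi$. The same computation with $w=1$ proves the last assertion.
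\end{proof}

\subsection{Well-posedness of the granular system}

Let $\ell=1$. For a density $\rho\le1$ in $\mathcal P_2$, set
$$\mathcal A(\rho):=\{\pi\in H^1(\R):\pi\ge0,\ (1-\rho)\pi=0\textrm{ a.e.}\}.$$
If $\pi\in\mathcal A(\rho)$, then $\partial_x\pi=0$ a.e. on $\{\pi=0\}$, and so $\partial_x\pi=\rho\,\partial_x\pi$. Eliminating $p$ between \eqref{balance} and \eqref{gran}, as in \cite{PW}, leads to the following definition.

\begin{definition}
Let $\rho_0\in\mathcal P_2$ with $\rho_0\le1$, $u_0\in L^2(\rho_0)$ and $\pi_0\in\mathcal A(\rho_0)$. A \emph{finite-energy weak solution} of \eqref{balance}, \eqref{gran} consists of a flow $(\rho,u)$ starting at $\rho_0$ and of $\pi\in L^2(0,T;H^1(\R))$, such that $\pi(t)\in\mathcal A(\rho(t))$ for a.e. $t$ and
\begin{equation}\label{weakgran}
\partial_t(\rho u+\partial_x\pi)+\partial_x\big((\rho u+\partial_x\pi)u\big)=\rho f[\rho]
\end{equation}
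with initial value $\rho_0u_0+\partial_x\pi_0$.
\end{definition}

Only the sum $w_0:=u_0+\partial_x\pi_0$ enters the initial condition, which allows for a collision at $t=0$.

\begin{theorem}\label{thm-gran}
Assume $(\H^f)$ with $\ell=1$. For all data as above, system \eqref{balance}, \eqref{gran} has exactly one finite-energy weak solution. Its flow is given by the solution of \eqref{SP} with $V_0=w_0\circ X_0$. Two solutions satisfy
$$
d_2(\rho^1(t),\rho^2(t))^2\le e^{t+Lt^2}\Big(d_2(\rho_0^1,\rho_0^2)^2+t\,\|w_0^1\circ X_0^1-w_0^2\circ X_0^2\|^2\Big)\quad\textrm{for all }t\in[0,T].
$$
\end{theorem}

\begin{proof}
\textbf{Claim:} For a fixed density $\rho\le1$, the map $\Pi\mapsto\pi=\Pi\circ M$ is a bijection from $\{\Pi\in\V:\Pi'\in N_\K(Y)\}$ onto $\mathcal A(\rho)$. Moreover, $\Pi'=(\partial_x\pi)\circ X$ and $\|\pi\|_{H^1}\le2\|\Pi'\|$.

\noindent\emph{Proof of the Claim:} Let $\Pi'\in N_\K(Y)$. By Lemma \ref{subdiff}(b) and \eqref{void}, we have $\pi\ge0$ and $(1-\rho)\pi=0$. Hence $\int\pi^2dx=\|\Pi\|^2$. Also $\partial_x\pi=\rho\,\Pi'(M)$ has $L^2$ norm at most $\|\Pi'\|$. So $\pi\in\mathcal A(\rho)$. The map is injective because $\Pi=\pi\circ X$. Conversely, let $\pi\in\mathcal A(\rho)$ and $\Pi(m):=\int_0^m(\partial_x\pi)\circ X$. Then
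$$
\int_0^{M(x)}(\partial_x\pi)\circ X\,dm=\int_{-\infty}^x\rho\,\partial_x\pi=\pi(x)\quad\textrm{for all }x\in\R .
$$
Letting $x\to+\infty$ gives $\Pi(1)=0$. Thus $\Pi\in\V$, $\Pi\circ M=\pi$ and $\Pi\ge0$. By \eqref{void}, $\int\Pi\,dY=0$, so $\Pi'\in N_\K(Y)$. The Claim is proved.

With $w:=u+\partial_x\pi$, equation \eqref{weakgran} reads $\partial_t(\rho w)+\partial_x(\rho uw)=\rho f[\rho]$, with initial value $\rho_0w_0$. By Lemma \ref{mass} and the Claim, $(\rho,u,\pi)$ is therefore a weak solution if and only if $Y\in H^1(0,T;\H)$ starts at $Y_0$ and
$$
\dot Y(t)+\Pi'(t)=w_0\circ X_0+\int_0^tF(s,Y(s))\,ds,\qquad\Pi'(t)\in N_\K(Y(t))\quad\textrm{a.e. }t .
$$
This is \eqref{SP}. Existence and uniqueness follow from Lemma \ref{force} and Theorem \ref{thm-ex}. For two solutions, the first term on the right of \eqref{basic} is nonpositive by monotonicity of $N_\K$, and Lemma \ref{gronwall} gives the estimate.
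\end{proof}

\begin{remark}
The memory equation is also written as $\partial_t\pi+\partial_x(\pi u)=p$. This gives the same solutions. Indeed, take any flow, a time $t\in\;]0,T[$ at which $Y$ is differentiable, and an interval $O$ with $DY(t)(O)=0$. For $0\le\zeta\in C_c^\infty(O)$, the function $s\mapsto\int\zeta\,dY(s)$ is minimal at $t$. So $\langle\zeta',\dot Y(t)\rangle=0$, and $\dot Y(t)$ is constant on $O$. Hence $u(t)$ is constant on each component of $\{\pi(t)>0\}$, and $\partial_x(\pi u)=u\,\partial_x\pi$.
\end{remark}

\subsection{Lubricated rods and the lubrication equations}

Let $\rho_0$ be a bounded, compactly supported probability density with $\ell\rho_0\le1$. Let $u_0\in L^2(\rho_0)$ and $V_0:=u_0\circ X_0$. Then $DY_0$ is finite. We show that \eqref{L} contains both the particle model and the continuous model.

Suppose first that $\ell=1$, that $\rho_0$ is the indicator function of $N$ disjoint closed intervals (rods) of lengths $l_1,\dots,l_N$, and that $u_0$ is constant on each rod. With $m_i:=l_1+\dots+l_i$, we have $DY_0=\sum_{i<N}d_i(0)\delta_{m_i}$, where $d_i(0)>0$ are the gaps. Under \eqref{L}, the rods keep their lengths, the gaps stay bounded away from zero, and $\Pi(t,m_i)=-\eps\log(d_i(t)/d_i(0))$. Integrate \eqref{motion} over $]m_{i-1},m_i[$ and differentiate in time. We find that the centers $x_i$ have the prescribed initial velocities and satisfy
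\begin{equation}\label{rods}
l_i\,\ddot x_i=\eps\frac{\dot d_i}{d_i}-\eps\frac{\dot d_{i-1}}{d_{i-1}}+\int_{x_i-l_i/2}^{x_i+l_i/2}f[\rho]\,dx,\qquad i=1,\dots,N,
\end{equation}
where the terms with $d_0$ and $d_N$ are omitted. This is Newton's law with lubrication forces. Its right-hand side is locally Lipschitz, so \eqref{L} gives its unique solution.

We turn to the continuous model. A \emph{weak solution of the lubrication equations} consists of a flow $(\rho,u)$ starting at $\rho_0$ and of $p\in L^2(]0,T[\times\R)$, such that
$$
u\in L^2(0,T;H^1_{\rm loc}(\R)),\qquad\sqrt\rho\,u\in L^\infty(0,T;L^2(\R)),\qquad(1-\ell\rho)\,p=-\eps\,\partial_xu,
$$
and the second equation of \eqref{balance} holds with initial value $\rho_0u_0$.

\begin{proposition}\label{prop-lub}
Assume $(\H^f)$, and let $\rho_0,u_0$ be as at the beginning of this subsection.
\begin{itemize}
\item[(a)] The flow of every weak solution of the lubrication equations is given by \eqref{L}. In particular, it is unique.
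\item[(b)] If $\ell\|\rho_0\|_\infty<1$, then a weak solution exists.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Define $W$ as in \eqref{motion}, and set
$$
w:=W\circ M,\qquad\Pi(t,m):=\int_0^m(W-\dot Y),\qquad\pi(t,x):=\int_{-\infty}^x\rho\,(w-u).
$$
Then $\pi$ is bounded, $\partial_x\pi\in L^\infty(0,T;L^1\cap L^2)$ and $u\,\partial_x\pi\in L^1$. By Lemma \ref{mass}(b), $\partial_t(\rho w)+\partial_x(\rho uw)=\rho f[\rho]$ with initial value $\rho_0u_0$. The momentum equation is therefore equivalent to
\begin{equation}\label{diffeq}
\iint\big[\partial_x\pi\,(\partial_t\varphi+u\,\partial_x\varphi)-p\,\partial_x\varphi\big]dx\,dt=0\quad\textrm{for all }\varphi\in C_c^\infty([0,T[\times\R).
\end{equation}
Since $p\in L^2$, a cutoff argument allows smooth test functions that are independent of $x$ near $-\infty$ and near $+\infty$. The choice $\varphi=\varphi(t)$ gives $\Pi(t,1)=0$, so $\Pi(t)\in\V$ and $\pi=\Pi\circ M$. The choice $\varphi=\int_x^{+\infty}\psi$ gives
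\begin{equation}\label{pieq}
\iint\big[\pi\,\partial_t\psi+(p-u\,\partial_x\pi)\psi\big]dx\,dt=0\quad\textrm{for all }\psi\in C_c^\infty([0,T[\times\R).
\end{equation}
As $u\in L^2(0,T;L^\infty_{\rm loc})$, it follows that $\pi\in H^1_{\rm loc}([0,T]\times\R)$, with $\pi(0)=0$ and $\partial_t\pi+u\,\partial_x\pi=p$.

The function $\theta:=1-\ell\rho$ satisfies $\partial_t\theta+\partial_x(\theta u)=\partial_xu=-\theta p/\eps$, with initial value $1-\ell\rho_0$. The functions $\theta$, $\theta u$ and $\theta p$ are locally square integrable. So we may use the compactly supported $H^1$ test function
$$
\varphi:=\chi(t)\,\phi(M)\,e^{\pi/\eps},\qquad\chi\in C_c^\infty([0,T[),\quad\phi\in C_c^\infty(\Omega).
$$
By \eqref{transport}, $\partial_t\varphi+u\,\partial_x\varphi=\dot\chi\,\phi(M)e^{\pi/\eps}+p\varphi/\eps$. The terms containing $p$ cancel, and \eqref{void} yields
$$
\int_0^T\dot\chi(t)\int\phi\,e^{\Pi(t)/\eps}\,dY(t)\,dt+\chi(0)\int\phi\,dY_0=0 .
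$$
Hence $e^{\Pi(t)/\eps}DY(t)=DY_0$ for a.e. $t$, which is \eqref{L}.

(b) Let $(Y,\Pi)$ solve \eqref{L} and set $\mu:=DY_0$. In this part the constants may depend on $\eps$. By assumption, $\mu\ge c\,dm$ for some $c>0$. Since $\Pi$ is bounded, $C^{-1}\mu\le DX(t)\le C\mu$. In particular, $Y$ defines a flow.

Write $\Delta_h$ for the increment between the times $t$ and $t+h$. By \eqref{motion} and \eqref{ipp},
$$
\frac12\frac d{dt}\|\Delta_hY\|^2-\int_\Omega\Delta_h\Pi\;\Delta_h\big(e^{-\Pi/\eps}\big)\,d\mu=\langle\Delta_hW,\Delta_hY\rangle .
$$
The maps $Y$ and $W$ are Lipschitz, so $\int_0^{T-h}\!\int|\Delta_h\Pi|^2d\mu\,dt\le Ch^2$. Hence $\Pi\in H^1(0,T;L^2(\mu))$. Let $P$ be its time derivative. From \eqref{L} we obtain $\Pi(0)=0$ in $L^2(\mu)$ and $D\dot Y=-\eps^{-1}P\,DY$ for a.e. $t$. Define
$$
p:=P\circ M,\qquad u(t,x):=\dot Y(t,0^+)-\frac1\eps\int_{-\infty}^x(1-\ell\rho)\,p .
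$$
We have $\int p^2dx=\int P^2dX\le C\int P^2d\mu$ and $|\dot Y(t,0^+)|\le\|\dot Y(t)\|+C\|P(t)\|_{L^2(\mu)}$. Moreover, $u\circ X=\dot Y$ by \eqref{void}. Thus $u$ and $p$ have the required regularity and satisfy the lubrication law.

It remains to prove \eqref{pieq} for $\pi:=\Pi\circ M$, because the choice $\psi=-\partial_x\varphi$ then gives \eqref{diffeq}. For $\Theta\in C^1([0,T];\V)$ with $\Theta(0)=0$, we have
$$
\iint\big[\Theta(M)\,\partial_t\psi+\big(\dot\Theta(M)-\rho u\,\Theta'(M)\big)\psi\big]dx\,dt=0 .
$$
This is the chain rule when $\Theta$ is smooth, and it extends by density since $\int\rho|u\,\Theta'(M)|\,dx\le\|\dot Y\|\,\|\Theta'\|$. Now extend $\Pi$ by zero for $t<0$, and take for $\Theta$ its mollifications over past times. Then $\Theta\to\Pi$ in $L^2(0,T;\V)$ and $\dot\Theta\to P$ in $L^2(0,T;L^2(\mu))$. Since $DX\le C\mu$, we get $\dot\Theta(M)\to p$ in $L^2$, and \eqref{pieq} follows.
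\end{proof}

We can now state the limit proposed in \cite{LM}.

\begin{theorem}\label{thm-euler}
Assume $(\H^f)$ with $\ell=1$, and let $\eps_n\to0$ be positive. Let $\rho_0^n\le1$ be probability densities supported in a fixed bounded interval, and let $u_0^n$ be uniformly bounded. Suppose that $\rho_0^n\to\rho_0$ and $\rho_0^nu_0^n\to\rho_0u_0$ in the sense of distributions. Let $(\rho^n,u^n)$ be the flow given by $(\mathcal L_{\eps_n})$, for instance a weak solution of \eqref{balance}--\eqref{lub} or a chain of rods \eqref{rods}.
\begin{itemize}
\item[(a)] The voids $DY_0^n$ have a rate $J$ along some subsequence. Along any such subsequence, $\rho^n\to\rho$ in $C([0,T];\mathcal P_2)$, while $\rho^nu^n\to\rho u$ and $\rho^n(u^n)^2\to\rho u^2$ in the sense of distributions. Here $(\rho,u)$ is the flow given by \eqref{SJ} with $V_0=u_0\circ X_0$.
\item[(b)] If $J\in\V$, this is the flow of the unique finite-energy weak solution of \eqref{balance}, \eqref{gran} with data $\rho_0$, $u_0$ and $\pi_0=J\circ M_0$.
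\item[(c)] If there is no nonempty open interval on which $\rho_0=1$ a.e., the whole sequence converges to the solution with $\pi_0=0$.
\item[(d)] If the data do not depend on $n$, $\|\rho_0\|_\infty<1$, and $b$ and $k$ are bounded, then for $\eps_n\le1/2$
$$\sup_{t\in[0,T]}d_2(\rho^n(t),\rho(t))\le C\sqrt{\eps_n\log(1/\eps_n)} .$$
\end{itemize}
\end{theorem}

\begin{proof}
The supports are uniformly bounded, so $d_2(\rho_0^n,\rho_0)\to0$ and $(\H^0)$ holds. Moreover, $M_0^n\to M_0$ uniformly. Hence, for $\phi\in C_c^\infty(\Omega)$,
$$
\langle V_0^n,\phi\rangle=\int\phi(M_0^n)\,\rho_0^nu_0^n\,dx\longrightarrow\int\phi(M_0)\,\rho_0u_0\,dx=\langle V_0,\phi\rangle .
$$
The functions $V_0^n$ are uniformly bounded, so Lemma \ref{rates}(a) and Theorem \ref{thm-conv}(b) apply. Assertion (a) follows, because $\iint\rho^n(u^n)^j\varphi\,dx\,dt=\iint(\dot Y_n)^j\varphi(t,X_n)\,dm\,dt$ for $j=1,2$.

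If $J\in\V$, then \eqref{SJ} is \eqref{SP} with velocity $V_0+J'$. Also $J'\in N_\K(Y_0)$, so the Claim in the proof of Theorem \ref{thm-gran} gives $\pi_0\in\mathcal A(\rho_0)$ and $J'=(\partial_x\pi_0)\circ X_0$. This proves (b). Under the assumption of (c), $\supp DY_0=\Omega$, and the whole sequence has rate $0$ by Lemma \ref{rates}. Finally, (d) is \eqref{rate}.
\end{proof}

Proposition \ref{prop-sharp} shows that the order in (d) is attained for $\rho_0=\frac12\mathbf 1_{[0,2]}$, $f=0$, and velocities bounded by $2$ that depend on the viscosity. If instead $\eps_n\to\eps>0$ and $\|\rho_0\|_\infty<1$, then Theorem \ref{thm-conv}(a) and Proposition \ref{prop-lub} show that chains of rods with data as in Theorem \ref{thm-euler} converge to the weak solution of \eqref{balance}--\eqref{lub}.

For $\ell=0$, the lubrication equations are the pressureless Navier--Stokes equations
\begin{equation}\label{ns}
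\partial_t\rho+\partial_x(\rho u)=0,\qquad\partial_t(\rho u)+\partial_x(\rho u^2)=\eps\,\partial_x^2u+\rho f[\rho].
\end{equation}

\begin{corollary}\label{cor-ns}
Assume $(\H^f)$ with $\ell=0$. Let $\rho_0$ be a bounded, compactly supported probability density and $u_0\in L^2(\rho_0)$. Then \eqref{ns} has a weak solution in the above sense, and its flow is unique. As $\eps\to0$, its quantile function converges in $H^1(0,T;\H)$ to the solution of \eqref{SP} with $V_0=u_0\circ X_0$. If $u_0$, $b$ and $k$ are bounded, then \eqref{rate} holds.
\end{corollary}

\begin{proof}
We have $DY_0\ge\|\rho_0\|_\infty^{-1}dm$, so the rate is $0$. Apply Proposition \ref{prop-lub} and Theorems \ref{thm-conv} and \ref{thm-rate}.
\end{proof}

\section{Concluding remarks}

The Volterra sweeping process on the cone of monotone maps has two mechanical descriptions. It is the granular system with memory written in the mass variable, and it is the limit of lubrication dynamics when no interval of mass starts with exponentially small voids. Exponentially small voids leave no trace in the limit density, but they survive as an initial adhesion, equal to their large deviation rate.

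Our results are restricted to one space dimension and finite mass. The large deviation description also relies on the particular law \eqref{lub}, whose time integral is logarithmic. It would be interesting to find its counterpart for other singular viscosities, and to treat a prescribed maximal density depending on time and position, for which the constraint set moves and is in general not convex.

\end{document}
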